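# Topological Correspondence and Polyhedral Completeness for Analytic Axioms on S5-Subordination Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Domenico et al. [13] showed that clopen-analytic modal axioms define first-order conditions on subordination algebras, and used canonicity to characterize the inductive ones on dual spaces. We treat all clopen-analytic axioms, inductive or not, in the setting where regions present a compact Hausdorff space. The models are Boolean S5-subordination algebras, not assumed extensional, and the language has a contact modality, the universal modality and finitely many constants. We show that each such axiom forbids certain continuous maps from the space to finite complexes. We prove that the logic determined by any set of such axioms is complete for algebras of polyhedra, with a computable bound on the size of the triangulation, although canonicity and the finite model property can fail. Conversely, for every finite flag complex $Y$ we give axioms whose logic, and whose derivability problem for norms, are Turing equivalent to the extension problem for maps into $Y$. With known results in computational homotopy theory, it follows that the logic of an essential family of $n$ pairs of regions, which witnesses covering dimension at least $n$, is decidable exactly when $n=1$ or $n$ is even. It also follows that the $\forall\exists$-theory of de Vries algebras is undecidable.

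## 1. Introduction

Input/output logic [21] studies conditional norms as relations between formulas, and region-based theories of space [16] study contact as a relation between regions. Both can be interpreted in subordination algebras [12]. A subordination gives rise to *slanted* modal operators, whose values lie in the canonical extension of the algebra [14, 15]. Modal axioms can therefore express properties of norms and of space.

De Domenico, Farjami, Manoorkar, Palmigiano, Panettiere and Wang [13] proved that every *clopen-analytic* inequality corresponds to a first-order condition on such algebras, and gave an inverse algorithm for their *Kracht formulas*. They pursue two uses of these results: characterizing the conditions on dual spaces, and embedding input/output logics into modal logics for automated reasoning. Their dual characterization [13, Section 7] covers the inductive axioms, since it relies on the canonicity theorem of [15]. The Sahlqvist theory of precontact logics [3] also relies on canonicity. This leaves out even the axiom of connectedness. Connectedness has been handled individually [4, 6], but to our knowledge there is no general account of what non-inductive analytic axioms say about space, or of the models for which they are complete.

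The present paper gives such an account for Boolean S5-subordination algebras, which present compact Hausdorff spaces [1, 7]. The language consists of the contact modality, the universal modality and finitely many constants. In this setting we prove the following.

1. Every clopen-analytic axiom states that finitely many mapping problems, with finite complexes as targets, have no continuous solution (Theorem 3.2).
2. The logic of *every* set of clopen-analytic axioms is complete for algebras of polyhedra. A non-theorem is refuted on a member of a finite list of polyhedra which does not depend on the axioms (Theorem 4.1). Analyticity cannot be dropped (Example 4.5).
3. The extension problem for maps into any finite flag complex is Turing equivalent to a finitely axiomatized logic of this kind, and to its derivability problem for norms (Theorem 5.2).
4. For $1\le n\le d\le\infty$, there are natural axioms forcing the space to have dimension between $n$ and $d$. Their logic is undecidable exactly when $n$ is odd, $n\geq 3$ and $d\geq 2n-2$ (Theorem 6.1).

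The axioms in item 4 are consistent, while the normal modal logic they generate is not. Thus a modal characterization need not yield a faithful modal embedding.

Item 2 is the main result. Its proof adapts two classical devices of dimension theory [17]: removing inessential simplices, and the Lebesgue–Hurewicz link between dimension and multiplicity. Order complexes are also used in the polyhedral semantics of intermediate logics [2, 9], where the connectives have a different meaning. Item 4 imports the results on extending maps into spheres from [10, 11, 22]. The same results govern robust solvability of equations [18]. The reduction in Section 5 is in the spirit of the undecidability of distributed tasks [19]. For first-order descriptions of compacta in lattice bases see [5], and for undecidable spatial logics with a connectedness predicate see [20].

**Structure of the paper.** Section 2 fixes the algebraic, logical and topological background. Section 3 translates axioms into mapping problems. Section 4 proves polyhedral completeness. Section 5 translates extension problems into axioms. Section 6 contains the applications, and Section 7 discusses what remains open.

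## 2. Preliminaries

### 2.1. Spatial algebras

A *subordination* on a Boolean algebra $A$ is a relation $\prec$ such that $\{b\mid a\prec b\}$ is a filter and $\{b\mid b\prec a\}$ is an ideal for each $a$. It is an *S5-subordination* if it also satisfies:

- (Ref) $a\prec b$ implies $a\leq b$;
- (Sym) $a\prec b$ implies $\neg b\prec\neg a$;
- (Int) $a\prec b$ implies $a\prec c\prec b$ for some $c$.

**Definition 2.1.** Fix a finite set of constants. A *spatial algebra* is a structure $\mathbb H=(A,\prec,\lhd)$, where $A$ is a nontrivial Boolean algebra interpreting the constants, $\prec$ is an S5-subordination, and $a\lhd b$ iff $a=\bot$ or $b=\top$.

These are spd-algebras of type $(2,0,0)$ in the terminology of [13].

A *compactum* is a compact Hausdorff space. We identify $A$ with the algebra of clopen subsets of its Stone space $Z$. The S5-subordinations on $A$ correspond to the closed equivalence relations on $Z$ [1, 7], hence to continuous surjections $q:Z\to X$ onto compacta, by
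$$a\prec b\quad\text{iff}\quad q[a]\cap q[\neg b]=\varnothing .$$
The letters $Z,q,X$ always refer to the spatial algebra under discussion. A *fibre* is a set $q^{-1}(x)$.

For example, the regular closed subsets of a compactum $X$ form the de Vries algebra $\mathrm{RC}(X)$, with $a\prec b$ iff $a\subseteq\operatorname{int}b$. Its compactum is $X$, and $q[a]$ is the regular closed set $a$ itself [7].

Let $C$ be the power set of the set of constants. The *colour* $\kappa(z)\in C$ of $z\in Z$ is the set of constants containing $z$. We put $X_c:=q[\kappa^{-1}(c)]$.

### 2.2. The modal language and analytic axioms

Formulas are built from variables and constants by the Boolean connectives, the operators $\Diamond,\blacksquare$ associated with $\prec$, and the operators $\langle\exists\rangle,[\forall]$ associated with $\lhd$. Valuations send variables to *clopen* sets. Formulas are evaluated in $A^\delta=\mathcal P(Z)$, where
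$$\Diamond U=q^{-1}[q[U]],\qquad \blacksquare U=\neg\Diamond\neg U,$$
and $\langle\exists\rangle,[\forall]$ are the universal diamond and box. An inequality $\varphi\le\psi$ is *valid* in $\mathbb H$ if it holds under all valuations.

In the classification of [13, Section 2.5], Boolean nodes are both Skeleton and PIA, and clopen terms are Boolean terms. The definition given there thus reduces to the following: $\varphi\leq\psi$ is *clopen-analytic* iff no diamond lies in the scope of a box in the negation normal form of $\varphi\wedge\neg\psi$. We call such inequalities *analytic* for short.

A *model* of a set $\Sigma$ of inequalities is a spatial algebra validating $\Sigma$. The *logic* $\mathrm{Log}(\Sigma)$ consists of all inequalities, analytic or not, valid in every model of $\Sigma$.

A *norm* is a pair $(\varphi,\psi)$ of Boolean terms, and it holds under a valuation if $\varphi\prec\psi$. For a finite set $N$ of norms, $N\vdash_\Sigma(\varphi,\psi)$ means that $(\varphi,\psi)$ holds under every valuation which satisfies $N$ in a model of $\Sigma$. Equivalently, $\mathrm{Log}(\Sigma)$ contains
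$$\varphi\wedge[\forall]\bigwedge_{(\gamma,\delta)\in N}(\gamma\to\blacksquare\delta)\ \leq\ \blacksquare\psi. \tag{1}$$

**Remark 2.2.** One could require only that $\lhd$ be an S5-subordination contained in $\prec$, which is expressible by analytic axioms. The logics would not change. Indeed, $Z$ then splits into closed equivalence classes, each of which carries a spatial algebra. Clopen subsets of a class extend to $Z$, so an inequality is valid iff it is valid on every class.

### 2.3. Complexes and extensions of maps

All complexes are finite. A complex $K$ on $V$ is a family of nonempty subsets of $V$ closed under nonempty subsets. Its realization $|K|\subseteq[0,1]^V$ consists of the points $y$ with $\sum_v y_v=1$ whose *carrier* $\{v\mid y_v>0\}$ belongs to $K$. We write $\rho^\circ$ for the set of points with carrier $\rho$, and put
$$\operatorname{top}(y):=\{v\mid y_v\text{ is maximal}\},\qquad D_v:=\{y\in|K|\mid v\in\operatorname{top}(y)\}.$$
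The sets $D_v$ are closed, so the condition $\operatorname{top}(y)\subseteq\sigma$ is open in $y$. Moving a point of $D_v$ slightly towards $v$ makes $v$ its only maximal coordinate. Hence the $D_v$ are regular closed and have disjoint interiors.

A complex is *flag* if every nonempty set of pairwise adjacent vertices is a simplex. A subcomplex $L\subseteq M$ is *full* if it contains each simplex of $M$ whose vertices lie in $L$. After one barycentric subdivision, $M$ is flag and $L$ is full.

The *nerve* of a finite family of sets consists of the nonempty sets of indices with nonempty intersection. We use two standard facts about a compactum $X$ (cf. [17]).

- **Swelling.** Finitely many closed sets can be enlarged to open sets with the same nerve, inside any prescribed open neighbourhoods.
- **Borsuk's theorem.** If $F\subseteq X$ is closed and one of two homotopic maps $F\to|K|$ extends to $X$, then so does the other. In particular, every map from $F$ to a contractible $|K|$ extends.

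**Lemma 2.3.** *Let $(G_v)_{v\in V}$ be a closed cover of a compactum $X$ whose nerve is contained in $K$, and let $U_v\supseteq G_v$ be open. There is a continuous $f:X\to|K|$ such that $f[G_v]\subseteq D_v$ and the coordinate $f_v$ vanishes outside $U_v$.*

*Proof.* By swelling, we may assume that $(U_v)$ has the same nerve as $(G_v)$. Choose continuous $g_v:X\to[0,1]$ equal to $1$ on $G_v$ and to $0$ outside $U_v$, and put $f_v:=g_v/\sum_w g_w$. ∎

For a nonempty complex $Y$ and $d\in\mathbb N\cup\{\infty\}$, the problem $\mathrm{Ext}(Y,d)$ is the following. Given complexes $L\subseteq M$ with $\dim M\le d$ and a simplicial map $f:L\to Y$, decide whether $f$ extends to a continuous map $|M|\to|Y|$. By simplicial approximation and Borsuk's theorem, decidability does not depend on the triangulation of $|Y|$.

**Theorem 2.4** ([10, 11, 22]). *$\mathrm{Ext}(S^k,d)$ is undecidable if $k\geq2$ is even and $d\geq2k$, and is decidable otherwise.*

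Undecidability is [10, Theorem 1.1(a)]. Decidability is proved in [11] for $k\ge2$ and $d\leq 2k-1$, and in [22] for odd $k\geq3$. For $k=0$ one inspects connected components. For $k=1$ one tests whether the class of $f$ lies in the image of $H^1(M;\mathbb Z)\to H^1(L;\mathbb Z)$.

## 3. Correspondence

In this section we give a dual characterization of every analytic axiom.

**Definition 3.1.** A *label set* is a finite set $V$ with a map $\lambda:V\to C$. A *pattern* is a triple $(V,K,W)$, where $V$ is a label set, $K$ is a complex on $V$, and $W\subseteq K$. A *solution* of the pattern in $\mathbb H$ consists of a continuous map $f:X\to|K|$ and pairwise distinct points $x_\sigma\in X$, for $\sigma\in W$, such that for all $c\in C$ and $\sigma\in W$:

1. $f[X_c]\subseteq\bigcup_{\lambda(v)=c}D_v$;
2. $\operatorname{top}(f(x_\sigma))\subseteq\sigma$;
3. the fibre over $x_\sigma$ has at least $|\sigma\cap\lambda^{-1}(c)|$ points of colour $c$.

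**Theorem 3.2.** *From an analytic inequality one can compute finitely many patterns such that a spatial algebra validates the inequality iff none of them has a solution in it. Conversely, from a pattern one can compute an analytic inequality which is valid exactly in the spatial algebras where the pattern has no solution.*

The proof has three steps.

**Step 1 (spectra).** A *$V$-labelling* of $\mathbb H$ is a continuous map $h:Z\to V$ with $\lambda\circ h=\kappa$. The *type* of $x\in X$ is $\tau_h(x):=h[q^{-1}(x)]$. The *spectrum* $S(h)$ is the set of all types. With $G_v:=q[h^{-1}(v)]$, we have $\tau_h(x)=\{v\mid x\in G_v\}$.

Valuations of $p_1,\dots,p_m$ are the same as labellings by $V_m:=C\times\mathcal P(\{p_1,\dots,p_m\})$, with $\lambda$ the first projection. Let $S$ be a nonempty family of nonempty subsets of $V_m$. The finite Kripke model $\mathfrak M_S$ has the points $(v,s)$ with $v\in s\in S$. Two points are related iff their second coordinates agree, and constants and variables are evaluated according to $v$.

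**Lemma 3.3.** *An inequality in $p_1,\dots,p_m$ holds under a $V_m$-labelling $h$ iff it holds in $\mathfrak M_{S(h)}$.*

*Proof.* The map $z\mapsto(h(z),\tau_h(q(z)))$ is surjective, respects constants and variables, and sends each fibre onto an equivalence class. By induction it preserves and reflects the truth of all formulas. ∎

**Step 2 (patterns).** Say that $\mathbb H$ *realizes* $(V,K,W)$ if $W\subseteq S(h)\subseteq K$ for some $V$-labelling $h$. Let ${\downarrow}S$ be the complex of all nonempty subsets of members of $S$.

**Lemma 3.4.** *Let $\varphi\leq\psi$ be analytic, with variables among $p_1,\dots,p_m$. It fails in $\mathbb H$ iff $\mathbb H$ realizes $(V_m,{\downarrow}S,S)$ for some $S$ such that it fails in $\mathfrak M_S$.*

*Proof.* By Lemma 3.3, it suffices to show that failure passes from $\mathfrak M_S$ to $\mathfrak M_{S'}$ whenever $S\subseteq S'\subseteq{\downarrow}S$.

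First let $\gamma$ be a diamond-free formula in negation normal form which is true at $(v,s)$ in $\mathfrak M_S$. Then $\gamma$ is true at every point $(v,s')$ of $\mathfrak M_{S'}$ with $s'\subseteq s$. This follows by induction on $\gamma$. The case of $\blacksquare$ uses $s'\subseteq s$, and the case of $[\forall]$ uses $S'\subseteq{\downarrow}S$.

The negation normal form of $\varphi\wedge\neg\psi$ is built from such formulas by $\wedge,\vee,\Diamond,\langle\exists\rangle$. Since $S\subseteq S'$, a second induction shows that its truth at a point of $\mathfrak M_S$ implies its truth at the same point of $\mathfrak M_{S'}$. ∎

Conversely, given $(V,K,W)$, take variables $p_v$ for $v\in V$ and put $p_\sigma:=\bigvee_{v\in\sigma}p_v$. Let $\pi$ be the Boolean term saying that exactly one $p_v$ holds and that the colour is $\lambda(v)$ for this $v$. Then $\mathbb H$ realizes the pattern iff it refutes the analytic inequality
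$$[\forall]\Big(\pi\wedge\bigvee_{\sigma\in K}\blacksquare p_\sigma\Big)\wedge\bigwedge_{\sigma\in W}\langle\exists\rangle\Big(\blacksquare p_\sigma\wedge\bigwedge_{v\in\sigma}\Diamond p_v\Big)\ \leq\ \bot .$$

**Step 3 (maps).** The next lemma completes the proof of Theorem 3.2.

**Lemma 3.5.** *A spatial algebra realizes a pattern iff the pattern has a solution in it.*

*Proof.* Suppose $W\subseteq S(h)\subseteq K$. Choose $x_\sigma$ of type $\sigma$ for each $\sigma\in W$. These points are distinct and satisfy condition 3. The nerve of $(G_v)$ is contained in $K$. Apply Lemma 2.3 with $U_v:=X\setminus\{x_\sigma\mid v\notin\sigma\}$. The resulting map satisfies conditions 1 and 2.

Conversely, given a solution, put
$$U_v:=\{x\mid f_v(x)>0\}\setminus\{x_\sigma\mid v\notin\sigma\}.$$
By conditions 1 and 2, the open sets $q^{-1}[U_v]\cap\kappa^{-1}(\lambda(v))$ cover $Z$. Refining them to a clopen partition gives a labelling $h_0$ with $q(z)\in U_{h_0(z)}$ for all $z$. The type of each $x$ is contained in the carrier of $f(x)$, so $S(h_0)\subseteq K$. Moreover, $\tau_{h_0}(x_\sigma)\subseteq\sigma$.

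The set of points whose type is contained in $\sigma$ is open. Choose pairwise disjoint open neighbourhoods $O_\sigma$ of the $x_\sigma$ inside these sets. By condition 3, the fibre over $x_\sigma$ contains distinct points $z_v$ of colour $\lambda(v)$, for $v\in\sigma$. Choose disjoint clopen neighbourhoods of the $z_v$ inside $q^{-1}[O_\sigma]\cap\kappa^{-1}(\lambda(v))$, and relabel the neighbourhood of $z_v$ by $v$.

Now $x_\sigma$ has type exactly $\sigma$. Types in $O_\sigma$ are still contained in $\sigma$, and all other types are unchanged. So the new labelling realizes the pattern. ∎

**Example 3.6.** The axiom $p\wedge[\forall](p\to\blacksquare p)\leq[\forall]p$ is analytic. It forbids the pattern in which $K=W$ consists of two isolated vertices, with no constants in the language. A solution amounts to a nonconstant map onto a two-point space, so the axiom says that $X$ is connected.

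## 4. Polyhedral completeness

Let $V$ be a label set. A *$V$-complex* is a nonempty complex $P$ whose vertices are nonempty subsets of $V$ and whose simplices are chains under inclusion. We write $S(P)$ for its vertex set. There are only finitely many $V$-complexes, and they can be listed effectively. In Step 1 below we associate with each of them a spatial algebra $\mathbb H(P)$ whose compactum is $|P|$ and in which every set $q[a]$ is a polyhedron.

**Theorem 4.1.** *For every $V$-labelling $h$ of a spatial algebra $\mathbb H$, there is a $V$-complex $P$ with $S(P)=S(h)$ such that $\mathbb H(P)$ validates all analytic inequalities valid in $\mathbb H$.*

*Consequently, for every set $\Sigma$ of analytic inequalities and every inequality $\chi$ in $p_1,\dots,p_m$, the following are equivalent:*

1. *$\chi\in\mathrm{Log}(\Sigma)$;*
2. *$\mathbb H(P)\models\chi$ for every $V_m$-complex $P$ with $\mathbb H(P)\models\Sigma$;*
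3. *$\chi$ holds in $\mathfrak M_{S(P)}$ for every $V_m$-complex $P$ with $\mathbb H(P)\models\Sigma$.*

Taking the nerve of the labelling would not work. Analytic axioms can bound the size of fibres, and a simplex of high dimension forces large fibres. We therefore make the fibres over $|P|$ small, keep only those simplices which $X$ covers essentially, and show that over these simplices $X$ already has fibres which are at least as large.

**Step 1 (algebras of polyhedra).** For a simplex $\rho$ of $P$, let $t(\rho)\subseteq V$ be its least vertex. For $y\in|P|$, let $t(y)$ be the least vertex of its carrier. The set $P_v:=\{y\mid v\in t(y)\}$ realizes the full subcomplex on the vertices containing $v$. We regard $|P|$ as a subset of $[0,1]^r$, where $r=|S(P)|$ and the coordinates are numbered $0,\dots,r-1$.

For $v\in V$ and finite binary words $\beta$, define closed boxes $B_{v,\beta}$ as follows. For the empty word take $[0,1]^r$. Cut $B_{v,\beta}$ into $B_{v,\beta0}$ and $B_{v,\beta1}$ by the hyperplane $y_j=\xi_{v,\beta}$, where $j=|\beta|\bmod r$ and $\xi_{v,\beta}$ lies in the middle third of the $j$th side. Choose these countably many levels successively so that, together with $1$, they form a linearly independent family over $\mathbb Q$.

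Along an infinite word the boxes shrink to a point. Put
$$Z(P):=\{(v,\alpha)\in V\times2^\omega\mid B_{v,\alpha\restriction k}\cap P_v\neq\varnothing\text{ for all }k\}.$$
This is a closed subspace of $V\times 2^\omega$. Let $q(v,\alpha)$ be the point of $\bigcap_kB_{v,\alpha\restriction k}$. Then $q:Z(P)\to|P|$ is a continuous surjection, and it maps the basic clopen set given by $(v,\beta)$ onto $B_{v,\beta}\cap P_v$.

Give $(v,\alpha)$ the colour $\lambda(v)$, and let $\mathbb H(P)$ be the resulting spatial algebra. It has the labelling $h_P(v,\alpha):=v$, under which the type of $y$ is $t(y)$. Hence $S(h_P)=S(P)$.

**Lemma 4.2.** *Let $y\in|P|$ have a carrier of dimension $k$, and let $\mu_v(y)$ be the number of points with label $v$ in its fibre. Then*
$$\sum_{v\in t(y)}(\mu_v(y)-1)\leq k .$$
*All fibres have at most $d+1$ points iff all vertices of $P$ have at most $d+1$ elements, and in that case $\dim P\leq d$.*

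*Proof.* For $v\in t(y)$, the words $\beta$ with $y\in B_{v,\beta}$ form a binary tree without leaves, whose infinite branches are the points counted by $\mu_v(y)$. A node $\beta$ has two children only if $\xi_{v,\beta}$ is a coordinate of $y$. The coordinates of $y$ span a $\mathbb Q$-vector space of dimension at most $k+1$ which contains $1$. So at most $k$ of the levels are coordinates of $y$, and the trees have at most $k$ branching nodes in total. A binary tree without leaves which has $j$ branching nodes has $j+1$ branches. This proves the inequality.

The fibre over $y$ thus has at most $|t(y)|+k$ points. Since the carrier is a chain, this number is at most the size of its largest vertex. The fibre over a vertex $s$ has exactly $|s|$ points. The second claim follows. ∎

**Step 2 (essential simplices).** Fix $\mathbb H$ and $h$. Write $\tau$ for $\tau_h$, and put $G_s:=\bigcap_{v\in s}G_v$. Call a simplex $\rho$ of a $V$-complex *principal* if it is maximal among the simplices with least vertex $t(\rho)$.

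**Lemma 4.3.** *There are a $V$-complex $P$ with $S(P)=S(h)$ and a continuous $f:X\to|P|$ with the following properties.*

*(a) $\tau(x)\subseteq t(f(x))$ for all $x\in X$.*

*(b) Let $\rho$ be principal, and put $E_\rho:=G_{t(\rho)}\cap f^{-1}[\rho^\circ]$. Every continuous map $g:E_\rho\to\rho^\circ$ which agrees with $f$ outside a compact subset of $E_\rho$ is surjective.*

*Proof.* List $S(h)$ as $s_1,\dots,s_r$ in order of nonincreasing size. The closed set $X^i:=G_{s_1}\cup\dots\cup G_{s_i}$ consists of the points with type among $s_1,\dots,s_i$. Starting from the empty complex, we construct complexes $P^i$ with vertices $s_1,\dots,s_i$ and maps $f^i:X^i\to|P^i|$ satisfying (a).

Let $s:=s_i$ and $T:=G_s\cap X^{i-1}$. Let $L$ be the full subcomplex of $P^{i-1}$ on the vertices which include $s$. By (a), $f^{i-1}[T]\subseteq|L|$. Choose a point $x_s$ of type $s$, and note that $x_s\notin T$.

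Consider the map on the closed set $T\cup\{x_s\}$ which equals $f^{i-1}$ on $T$ and sends $x_s$ to the apex of the cone $s*L$. The cone is contractible (it is a point if $L$ is empty), so this map extends to $G_s$. Choose a *minimal* complex $Q$ with
$$L\cup\{\{s\}\}\subseteq Q\subseteq s*L$$
for which there is an extension $e:G_s\to|Q|$. Put $P^i:=P^{i-1}\cup Q$ and $f^i:=f^{i-1}\cup e$. The new points of $X^i$ have type $s$, and $t(y)\supseteq s$ on $|Q|$. So (a) is preserved.

Let $P:=P^r$ and $f:=f^r$. The simplices of $P$ with least vertex $s=s_i$ are exactly those added at stage $i$. Hence a principal simplex $\rho$ with $t(\rho)=s$ is a maximal simplex of $Q$ containing $s$. If $\rho=\{s\}$, then $x_s\in E_\rho$, which gives (b).

Otherwise, suppose that a map $g$ as in (b) misses $y\in\rho^\circ$. Since $\rho^\circ$ is open in $|Q|$, the set $E_\rho=e^{-1}[\rho^\circ]$ is open in $G_s$. Replacing $e$ by $g$ on $E_\rho$ changes it only on a compact subset of this open set, so the result is continuous. Compose it with the radial retraction of $|Q|\setminus\{y\}$ onto $|Q|\setminus\rho^\circ$. The values on $T\cup\{x_s\}$ lie outside $\rho^\circ$ and are unchanged. We obtain an extension into $|Q\setminus\{\rho\}|$, contradicting minimality. ∎

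**Step 3 (multiplicities).** Let $P$ and $f$ be as in Lemma 4.3.

**Lemma 4.4.** *Let $\rho$ be principal with $t(\rho)=s$, and let $O\subseteq\rho^\circ$ be nonempty and relatively open. Let $k_v\geq0$, for $v\in s$, be integers with $\sum_vk_v\leq\dim\rho$. Then there is $x\in X$ with $f(x)\in O$ whose fibre has at least $k_v+1$ points with label $v$, for each $v\in s$.*

*Proof.* Put $k:=\dim\rho$. If $k=0$, any point of the nonempty set $E_\rho$ will do. Otherwise, increase the $k_v$ so that their sum is $k$. Identify $\rho^\circ$ homeomorphically with $\mathbb R^k=\prod_v\mathbb R^{k_v}$, equipped with the maximum norm, in such a way that $[-2,2]^k\subseteq O$. The set
$$J:=\{x\in E_\rho\mid\|f(x)\|\leq2\}$$
is compact.

For each $v$ with $k_v>0$, partition the Stone space $h^{-1}(v)\cap q^{-1}[J]$ into finitely many nonempty relatively clopen sets $b$ with $\operatorname{diam}f[q[b]]<1/2$. Call them the *$v$-pieces*. Their images cover $J$, because $J\subseteq G_v$.

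Swell the family of all the sets $q[b]$, for all $v$ at once, to relatively open sets $U_b\subseteq J$ with the same nerve and with $\operatorname{diam}f[U_b]<1/2$. For each $v$-piece $b$, choose $y_b\in\mathbb R^{k_v}$ within distance $1/2$ of the $v$-component of a point of $f[U_b]$. Choose these vectors in general position, so that any $k_v$ or fewer of them are linearly independent.

For each such $v$, take a partition of unity $(\phi_b)$ on $J$ subordinate to the sets $U_b$ of the $v$-pieces. Let $f':J\to\mathbb R^k$ have $v$-component $\sum_b\phi_by_b$. Then $\|f'-f\|<1$ at every point of $J$. Define
$$g:=f+\min\{1,\,2-\|f\|\}\cdot(f'-f)\ \text{ on }J,\qquad g:=f\ \text{ on }E_\rho\setminus J .$$
This map is continuous. By Lemma 4.3(b), $g(x_0)=0$ for some $x_0$. Then $\|f(x_0)\|<1$, and therefore $f'(x_0)=g(x_0)=0$.

So, for each $v$ with $k_v>0$, the vectors $y_b$ of the $v$-pieces with $x_0\in U_b$ are linearly dependent. There are thus at least $k_v+1$ such pieces. The swelling preserved the nerve, so some $x\in J$ lies in $q[b]$ for every piece $b$ with $x_0\in U_b$. Pieces are disjoint, so the fibre over $x$ has the required points. For $k_v=0$ it suffices that $x\in G_s$. Finally, $f(x)\in O$ because $x\in J$. ∎

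**Step 4 (transfer).** We can now prove the theorem.

*Proof of Theorem 4.1.* Take $P$ and $f$ from Lemma 4.3. By Theorem 3.2, it suffices to show that a pattern $(V',K,W)$ with a solution in $\mathbb H(P)$ has a solution in $\mathbb H$. Let $g:|P|\to|K|$ and $(y_\sigma)_{\sigma\in W}$ be a solution in $\mathbb H(P)$.

By Lemma 4.3(a), $f$ maps $X_c$ into $\bigcup_{\lambda(v)=c}P_v$, which is the corresponding set for $\mathbb H(P)$. Hence $g\circ f$ satisfies condition 1 of Definition 3.1.

Choose pairwise disjoint open neighbourhoods $O_\sigma$ of the $y_\sigma$ on which $\operatorname{top}(g(y))\subseteq\sigma$. The carrier of $y_\sigma$ is a face of a principal simplex $\rho$ with $t(\rho)=t(y_\sigma)$, and $O_\sigma$ meets $\rho^\circ$. By Lemma 4.2, the numbers $k_v:=\mu_v(y_\sigma)-1$, for $v\in t(\rho)$, have sum at most $\dim\rho$.

Lemma 4.4 gives a point $x_\sigma$ with $f(x_\sigma)\in O_\sigma$ whose fibre has at least as many points of each label as the fibre over $y_\sigma$. Summing over the labels of each colour gives condition 3. The choice of the $O_\sigma$ gives condition 2 and shows that the $x_\sigma$ are distinct. This proves the first assertion.

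For the second, 1 clearly implies 2, and 2 implies 3 by Lemma 3.3 applied to $h_P$. If 1 fails, then $\chi$ fails under a $V_m$-labelling of a model of $\Sigma$. The first assertion and Lemma 3.3 then show that 3 fails. ∎

**Example 4.5.** Analyticity cannot be omitted. With one constant $a$, consider
$$\top\leq\langle\exists\rangle(\Diamond a\wedge\Diamond\neg a),\qquad \Diamond(b\wedge p)\wedge\Diamond(b\wedge\neg p)\leq\bot\ \ (b\in\{a,\neg a\}),\qquad p\leq\langle\exists\rangle\blacksquare p .$$
Only the last axiom, which expresses extensionality, is not analytic. For a model, let $Z$ consist of two convergent sequences $a$ and $\neg a$, and let $q$ identify just their limits.

No model has a polyhedron as its compactum. Indeed, $q$ is injective on $a$ and on $\neg a$, so $X$ is a union of two closed zero-dimensional sets. If $X$ is a polyhedron, then $X$ and $Z$ are finite. The last axiom, applied to atoms, then makes $q$ injective, contradicting the first axiom.

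## 5. Inverse correspondence for extension problems

Fix a nonempty flag complex $Y$, and take a constant $a_u$ for each vertex $u$. Write $u\perp w$ if $u$ and $w$ are distinct and not adjacent. For $d\in\mathbb N\cup\{\infty\}$, let $\Sigma(Y,d)$ consist of the following analytic axioms, the last being omitted if $d=\infty$:

$$\Diamond a_u\wedge a_w\leq\bot\qquad\text{for all }u\perp w, \tag{Sep}$$

$$[\forall]\Big(\bigvee_up_u\wedge\bigwedge_u(a_u\to p_u)\wedge\bigwedge_{u\perp w}(p_u\to\blacksquare\neg p_w)\Big)\leq\bot, \tag{Obs}$$

$$\bigwedge_{i=0}^{d+1}\Diamond p_i\leq\bigvee_{i<j}\Diamond(p_i\wedge p_j). \tag{Fib$_d$}$$

Put $F_u:=q[a_u]$ and $F:=\bigcup_uF_u$. Then (Sep) says that $F_u\cap F_w=\varnothing$ for $u\perp w$, and (Fib$_d$) says that fibres have at most $d+1$ points. The axiom (Obs) corresponds to the closure rule
$$\top\leq\bigvee_up_u\quad\&\quad a_u\leq p_u\ (\text{all }u)\quad\&\quad p_u\prec\neg p_w\ (\text{all }u\perp w)\quad\Longrightarrow\quad\top\prec\bot .$$

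Call a continuous map $g$ from a subset of $X$ to $|Y|$ *adapted* if $g_u(x)>0$ whenever $x\in F_u$ lies in its domain.

**Lemma 5.1.** *In every spatial algebra, the following are equivalent:*

*(a) (Obs) fails;*

*(b) there is an adapted map $X\to|Y|$;*

*(c) $X$ has an open cover $(U_u)$ with $F_u\subseteq U_u$ and $U_u\cap U_w=\varnothing$ for $u\perp w$.*

*Moreover, if $g:F\to|Y|$ is adapted, then (Obs) is valid iff $g$ does not extend to $X$.*

*Proof.* If $(p_u)$ refutes (Obs), then the sets $q[p_u]\supseteq F_u$ form a closed cover. Its nerve is contained in $Y$, since $Y$ is flag, and Lemma 2.3 gives (b). From (b) we get (c) by taking $U_u:=\{x\mid g_u(x)>0\}$. Given (c), choose a clopen partition $(b_u)$ of $Z$ with $q[b_u]\subseteq U_u$. Then $p_u:=a_u\vee b_u$ refutes (Obs).

For the last claim, any extension of $g$ to $X$ is adapted. Conversely, let $g':X\to|Y|$ be adapted. On $F$, the vector $(\min\{g_u,g'_u\})_u$ is nowhere zero. Normalizing it gives a map $g'':F\to|Y|$ whose carrier at each point is contained in the carriers of both $g$ and $g'$. Linear homotopies give $g\simeq g''\simeq g'|_F$. So $g$ extends, by Borsuk's theorem. ∎

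**Theorem 5.2.** *For every nonempty flag complex $Y$ and every $d\in\mathbb N\cup\{\infty\}$, the following problems are Turing equivalent: membership in $\mathrm{Log}(\Sigma(Y,d))$, derivability of norms in $\vdash_{\Sigma(Y,d)}$, and $\mathrm{Ext}(Y,d)$.*

*Proof.* Write $\Sigma:=\Sigma(Y,d)$. By (1), derivability reduces to the logic.

*The logic reduces to $\mathrm{Ext}(Y,d)$.* By Theorem 4.1, it suffices to decide whether $\mathbb H(P)\models\Sigma$ for a given $V$-complex $P$. Lemma 4.2 decides (Fib$_d$). For a vertex $s$ of $P$, put
$$I(s):=\{u\mid a_u\in\lambda(v)\text{ for some }v\in s\}.$$
Then $y\in F_u$ iff $u\in I(t(y))$. So (Sep) holds iff every nonempty $I(s)$ is a simplex of $Y$.

Suppose both tests succeed. Then $\dim P\leq d$, and $F$ realizes the full subcomplex $L$ on the vertices with $I(s)\neq\varnothing$. Choose $\ell(s)\in I(s)$ for each of them. Since $I$ is monotone and simplices are chains, $\ell:L\to Y$ is simplicial.

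Let $g:F\to|Y|$ be affine on simplices and send $s$ to the barycentre of $I(s)$. Both $g$ and $\ell$ send a simplex with largest vertex $s$ into the simplex $I(s)$, so $g$ is well defined and homotopic to $\ell$. If $y\in F_u$, then $u\in I(s)$ for every vertex $s$ of the carrier of $y$, so $g$ is adapted. By Lemma 5.1, (Obs) is valid iff $\ell$ does not extend to $|P|$. This is one query to $\mathrm{Ext}(Y,d)$.

*$\mathrm{Ext}(Y,d)$ reduces to derivability.* Let $(M,L,f)$ be an instance with $M$ nonempty. Subdivide barycentrically and replace $f$ by a simplicial approximation. We may thus assume that $M$ is flag and $L$ is full. Take a variable $p_v$ for each vertex $v$ of $M$, and let $N$ consist of the norms
$$\Big(\top,\ \bigvee_vp_v\Big),\qquad(p_v,\neg p_w)\ \text{ for }v\perp w\text{ in }M,\qquad\Big(\top,\ a_u\to\bigvee_{f(v)=u}p_v\Big)\ \text{ for all }u .$$
Since $\top\prec\bot$ never holds, $N\vdash_\Sigma(\top,\bot)$ iff $N$ is unsatisfiable in models of $\Sigma$. We show that this happens iff $f$ extends.

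Let $V$ be the vertex set of $M$, with $\lambda(v):=\{a_{f(v)}\}$ for vertices of $L$ and $\lambda(v):=\varnothing$ otherwise. The barycentric subdivision $P$ of $M$ is a $V$-complex. Under the identification $|P|=|M|$ we have $t=\operatorname{top}$ and $P_v=D_v$. The algebra $\mathbb H(P)$ validates (Fib$_d$) by Lemma 4.2, and (Sep) because $L$ is full. It satisfies $N$ under $p_v\mapsto h_P^{-1}(v)$.

In $\mathbb H(P)$ we have $F_u=\bigcup_{f(v)=u}D_v$, and $|L|\subseteq F$. Deleting the coordinates outside $L$ and normalizing defines a retraction $\varrho:F\to|L|$, which is linearly homotopic in $|M|$ to the inclusion. The map $f\circ\varrho$ is adapted. Any extension of it extends $f$. Conversely, if $\bar f$ extends $f$, then $\bar f|_F\simeq\bar f\circ\varrho=f\circ\varrho$, so $f\circ\varrho$ extends. By Lemma 5.1,
$$f\text{ extends}\quad\text{iff}\quad\mathbb H(P)\text{ refutes (Obs)}. \tag{2}$$

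If $f$ does not extend, then $\mathbb H(P)$ is a model of $\Sigma$ in which $N$ is satisfiable.

If $f$ extends, there is a map $g:|M|\to|Y|$ which is adapted for $\mathbb H(P)$. Suppose that $N$ holds under a valuation in some spatial algebra. The closed cover $(q[p_v])$ has nerve contained in $M$, since $M$ is flag. Lemma 2.3 gives $e:X\to|M|$ with $e[q[p_v]]\subseteq D_v$. By the last group of norms, $g\circ e$ is adapted. So this algebra refutes (Obs) and is not a model of $\Sigma$. ∎

**Remark 5.3.** For $d=\infty$, derivability is unchanged if only models of the form $\mathrm{RC}(X)$ are allowed. Given a model and a labelling, let $K$ be the nerve of $(G_v)$. The sets $D_v$ form a partition in $\mathrm{RC}(|K|)$ with the same nerve. Interpreting constants and variables through this partition therefore preserves (Sep) and the truth value of each norm. An adapted map on $|K|$ would compose with the map of Lemma 2.3 to give one on $X$, so (Obs) is preserved too.

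## 6. Applications

### 6.1. The logics of dimension

For $n\geq1$, let $Y_n$ be the flag complex on $\pm1,\dots,\pm n$ in which only $i$ and $-i$ are non-adjacent. It is the boundary of the cross-polytope, so $|Y_n|\cong S^{n-1}$.

By Lemma 5.1(c), (Sep) and (Obs) say that the pairs $(F_i,F_{-i})$ form an *essential family*. That is, each pair is disjoint, and any $n$ closed sets separating the respective pairs have a common point. The opposite faces of the $n$-cube are the standard example. By the Eilenberg–Otto–Hemmingsen theorem, a compactum has such a family iff its covering dimension is at least $n$ [17].

The axiom (Fib$_d$) implies $\dim X\leq d$: images of fine clopen partitions give fine closed covers in which each point lies in at most $d+1$ sets, and these can be swollen. Thus every model of $\Sigma(Y_n,d)$ satisfies
$$n\leq\dim X\leq d .$$
Models exist whenever $n\leq d$. Indeed, the identity of $S^{n-1}$ does not extend to the $n$-ball, so the proof of Theorem 5.2 provides one.

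**Theorem 6.1.** *Let $1\leq n\leq d\leq\infty$. The logic of $\Sigma(Y_n,d)$ and its derivability problem for norms are undecidable if $n$ is odd, $n\geq3$ and $d\geq2n-2$. In all other cases both are decidable.*

*Proof.* Combine Theorem 5.2 with Theorem 2.4 for $k=n-1$. ∎

For $d=\infty$, decidability therefore holds exactly when $n=1$ or $n$ is even. In this case the conditions on $\prec$ consist of (Int) and finitely many Horn rules. Without (Int), derivability would be decidable, since one could pass to the finite subalgebra generated by the constants and the values of the variables. So the undecidability depends on the single existential quantifier in (Int).

For arbitrary analytic axioms, the threshold lies between $d=1$ and $d=2$.

**Proposition 6.2.** *Every finite set of analytic inequalities containing (Fib$_1$) has a decidable logic. Some finite set of analytic inequalities containing (Fib$_2$) does not.*

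*Proof.* For the second claim, let $Y$ be a connected flag complex whose fundamental group has unsolvable word problem (Novikov–Boone). A loop in $Y$ extends over a disc iff it is null-homotopic. So $\mathrm{Ext}(Y,2)$ is undecidable, and Theorem 5.2 applies.

For the first claim we use Theorem 4.1 and Lemmas 3.3 and 4.2. It suffices to compute the spectra of all $V'$-labellings of $\mathbb H(P)$, given a label set $V'$ and a $V$-complex $P$ whose vertices have at most two elements.

Such a $P$ is a graph, and each edge joins some $\{v\}$ to some $\{v,w\}$. Consider the points of $Z(P)$ with $h_P$-label $v$ over this closed edge. By the proof of Lemma 4.2, no cut passes through a vertex, and no two cuts pass through the same point of the edge. These points therefore form an interval in which a dense set of interior points has been doubled. Its clopen sets are the finite unions of subintervals delimited by doubled points and by the two ends. The sets belonging to different edges meet only over vertices.

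A $V'$-labelling is thus described by labels of the correct colours for the finitely many points over vertices, and by a word $\ell_0\cdots\ell_k$ for each edge. The letters have colour $\lambda(v)$, and $\ell_0,\ell_k$ agree with the labels at the ends. Every such description occurs. The spectrum consists of the types of the vertices and the sets $\{\ell_i\}$ and $\{\ell_i,\ell_{i+1}\}$.

In each word, mark the ends and one occurrence of each consecutive pair, and delete loops between marks. This preserves the spectrum and bounds the length of the word computably in $|V'|$. A finite search now suffices. ∎

### 6.2. Modal embeddings

Call a spatial algebra *standard* if $\Diamond a$ is clopen for every clopen $a$. Finite spatial algebras are standard.

**Proposition 6.3.** *The set $\Sigma(Y,d)$ has no standard model, and it fails in the canonical extension of each of its models. The normal modal logic it generates over S5 with the universal modality is inconsistent.*

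*Proof.* Fix a vertex $u_0$. In (Obs), substitute $\Diamond a_u$ for $p_u$ if $u\neq u_0$, and $\Diamond a_{u_0}\vee\neg\bigvee_w\Diamond a_w$ for $p_{u_0}$. In any S5 Kripke model satisfying (Sep) everywhere, these sets are unions of equivalence classes. They cover the model, contain the respective constants, and are disjoint for $u\perp w$. The left-hand side of this instance of (Obs) is therefore true everywhere. All three claims follow. ∎

For $n\leq d$, the set $\Sigma(Y_n,d)$ has models, so translating its norms by (1) into the associated normal modal logic is not faithful. In the undecidable cases of Theorem 6.1, no computable translation into a decidable logic is faithful.

### 6.3. The pure first-order language

The constants can be exchanged for one alternation of quantifiers.

**Corollary 6.4.** *Let $\mathsf K$ be a class of Boolean S5-subordination algebras, without constants, which contains $\mathrm{RC}(|M|)$ for every nonempty complex $M$ of dimension at most $4$. It is undecidable whether a sentence $\forall\overline p\,(\eta\Rightarrow\exists r_1\cdots\exists r_6\,\zeta)$, with $\eta$ and $\zeta$ conjunctions of atoms, holds throughout $\mathsf K$. In particular, the $\forall\exists$-theory of de Vries algebras is undecidable.*

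*Proof.* Take an instance $(M,L,f)$ of $\mathrm{Ext}(Y_3,4)$, with $M$ flag and $L$ full. Let $\eta$ say that $\top\leq\bigvee_vp_v$ and that $p_v\prec\neg p_w$ for $v\perp w$ in $M$. Using one variable $r_u$ for each of the six vertices of $Y_3$, let $\zeta$ say that $\top\leq\bigvee_ur_u$, that $r_u\prec\neg r_{-u}$ for all $u$, and that $p_v\leq r_{f(v)}$ for the vertices $v$ of $L$.

If $a_u$ is interpreted as $\bigvee_{f(v)=u}p_v$, then $\exists\overline r\,\zeta$ says that (Obs) fails. If $f$ extends, the last paragraph of the proof of Theorem 5.2 shows that the sentence holds in every Boolean S5-subordination algebra.

If $f$ does not extend, take $p_v:=D_v$ in $\mathrm{RC}(|M|)$. Then $\eta$ holds, and the compactum and the sets $F_u$ are those of the algebra $\mathbb H(P)$ in (2). By Lemma 5.1, (Obs) holds, so the sentence fails. Now apply Theorem 2.4. ∎

Sentences of this kind underlie the $\Pi_2$-rules of [6]. By contrast, admissibility of such rules in the symmetric strict implication calculus is decidable [8].

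## 7. Conclusions

On spatial algebras, analytic axioms express obstructions to the existence of continuous maps. Polyhedra give a completeness theorem for all of them, including axioms with no standard model. The size of the required triangulation is computably bounded, so any undecidability comes from checking whether the algebra of a given polyhedron validates the axioms. The results have three limits, each of which suggests a question.

**Extensional models.** The algebras $\mathbb H(P)$ need not be extensional, and Example 4.5 shows that this cannot always be repaired. Remark 5.3 gives regular closed models for one family of axioms. Which sets of analytic axioms are complete for algebras of regular closed polyhedra?

**Further relations.** Theorem 4.1 concerns one contact relation and the universal modality. With further normative or permission relations, a labelling is no longer described by a finite spectrum, and our proof does not apply. It would be useful to know which interaction axioms preserve polyhedral completeness.

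**Distributive bases.** We have used Boolean negation and symmetry throughout. Without them, the natural duals are ordered spaces, and one expects mapping problems with order constraints. We do not know whether an analogue of Theorem 4.1 holds there.
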